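# Sampling the ANSIG: $n$ Values of the Analytic Signature Determine a Bag of $n$ Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analytic signature (ANSIG) of Rodrigues, Xavier, and Aguiar maps $n$ unlabeled points in the plane to an entire function. They proved that it is a maximal invariant for the permutation group. Their theorem concerns the whole function, although only finitely many samples are ever stored. General arguments, based on generic measurements or on the zeros of exponential sums, call for about $2n$ complex samples or more. We show that $n$ samples suffice, at *arbitrary* distinct nonzero nodes of modulus at most $\rho$, for all shapes in a disc of radius $R$, provided $R\rho$ is below a fixed multiple of $n$. Both the number of samples and this linear range are optimal. For $n$ equally spaced nodes on the unit circle, the largest admissible radius is $n/e+O(\log n)$. Once translation and scale are factored out, no size condition remains: for every $n\ge2$, the ANSIG stored as $K$ uniform samples is a maximal invariant if and only if $K\ge n-1$. These samples also reproduce the distance between any two signatures with relative error $O(1/n)$.

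## I. Introduction

A two-dimensional shape with $n$ unlabeled landmarks is a vector $\boldsymbol z\in\mathbb C^n$, taken up to a reordering of its entries. A representation is a *maximal invariant* on a class of vectors if two of them have the same representation exactly when they describe the same shape. Rodrigues, Xavier, and Aguiar [1] proved that the analytic signature (ANSIG)

$$a(\boldsymbol z,\xi)=\frac1n\sum_{j=1}^n e^{z_j\xi},\qquad \xi\in\mathbb C,\tag{1}$$

has this property. In their implementation, it is replaced by the vector

$$a_K(\boldsymbol z)=\big(a(\boldsymbol z,W_K^k)\big)_{k=0}^{K-1},\qquad W_K=e^{2\pi i/K},\tag{2}$$

with $K=512$. They regard (2) as an approximation, and leave the sampling rate and the choice of nodes for future work. We ask when the stored samples are themselves a maximal invariant.

### A. Finite shape representations

Maximal invariants made of $n$ complex numbers are classical. By Newton's identities, the first $n$ power sums of the landmarks form one, and the proof in [1] reads them from the derivatives of (1) at the origin. Samples at $h,2h,\dots,nh$ similarly give the power sums of the numbers $e^{hz_j}$. No such identity applies to nodes on a circle, where each sample mixes power sums of all orders. Crespo and Aguiar [2] bounded the high-order terms and obtained an approximate bandwidth for the ANSIG. Their bound is an absolute one, so it does not prevent two different shapes from having equal samples.

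A second line of work uses generic measurements. Dym and Gortler [3], for polynomials, and Amir *et al.* [4], for analytic functions, showed that $4n+1$ generic real measurements separate multisets of $n$ planar points. This is about twice the dimension of the space of shapes, and the method does not certify a prescribed set of nodes. Representations based on sorting are in addition bi-Lipschitz [5], [6], which sums of smooth functions such as (1) cannot be [4].

Prescribed nodes can be handled by counting zeros. A nonzero sum of $N$ exponentials, with frequencies of modulus at most $R$, has at most $3(N-1)+4R\rho$ zeros in a disc of radius $\rho$, as shown by Tijdeman [7]. Voorhoeve [8] lowered this to $2(N-1)+4R\rho/\pi$. The difference of two ANSIGs has $N=2n$ terms. No bound valid for arbitrary coefficients can go below $2n-1$, because a combination of $2n$ exponentials can vanish at any $2n-1$ points.

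Finally, the Jacobian of $n$ samples is essentially $\det(e^{z_j\xi_k})$. Up to Vandermonde factors, this is the Harish-Chandra–Itzykson–Zuber integral. Its non-vanishing for large $n$, when $R\rho$ is a small multiple of $n$, is contained in the main statement of Novak's preprint [9]. That statement concerns local injectivity, whereas we compare arbitrary pairs of shapes. Our proofs do not use it.

### B. Our approach: counting the points where two signatures agree

We exploit the fact that all landmarks have the same weight. Because of it, the difference of two ANSIGs is the Borel transform of the logarithm of a ratio of two polynomials of degree at most $n$. The zeros of that logarithm are zeros of the difference of the polynomials. Thus the relevant degree is $n$ rather than $2n$. This leads to three results.

1. *Arbitrary nodes.* The ANSIGs of two different shapes in a disc of radius $R$ agree at no more than $\max(n-1,CR\rho)$ points with $0<|\xi|\le\rho$, where $C$ is an absolute constant.
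2. *Uniform nodes.* The largest radius of a disc on which $a_n$ is a maximal invariant is $n/e+O(\log n)$.
3. *Normalized shapes.* After the centering and scaling used in [1], $K$ uniform samples form a maximal invariant exactly when $K\ge n-1$. They then preserve distances between signatures up to a factor $1+O(1/n)$.

The permutation theorem of [1] is the limit $\rho\to0$ of the first result.

### C. Paper organization

Section II treats arbitrary nodes, and Section III finds the sharp radius for uniform ones. Section IV factors out geometric transformations and compares sampled and continuous distances. Section V lists what remains open.

## II. Permutation invariance: samples at arbitrary nodes

### A. The log-ratio of two shapes

Let $\boldsymbol z,\boldsymbol w\in\mathbb C^n$ have entries of modulus at most $R$. Put

$$P(u)=\prod_j(1-z_ju),\qquad Q(u)=\prod_j(1-w_ju).$$

These are the polynomial signatures of [1], written in reverse. For $|u|<1/R$, with logarithms that vanish at the origin, define

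$$G(u)=\log Q-\log P=\sum_{l\ge1}G_lu^l,\qquad G_l=\frac1l\sum_j(z_j^l-w_j^l),\qquad |G_l|\le\frac{2nR^l}{l}.\tag{3}$$

The two vectors describe the same shape if and only if $P=Q$, that is, $G=0$. Expanding the exponentials gives

$$f(\xi):=n\big(a(\boldsymbol z,\xi)-a(\boldsymbol w,\xi)\big)=\sum_{l\ge1}\frac{G_l}{(l-1)!}\,\xi^l.\tag{4}$$

The logarithmic mean $L$ of $P$ and $Q$ satisfies

$$GL=Q-P,\qquad L=\int_0^1P^{1-t}Q^t\,dt=P\,\frac{e^G-1}{G}.\tag{5}$$

If $f$ vanishes at the $K$ nodes $\rho W_K^k$, the discrete Fourier transform of its samples gives

$$\sum_{l\ge1,\ l\equiv k\ (\mathrm{mod}\ K)}\frac{G_l\,\rho^l}{(l-1)!}=0\qquad\text{for every }k.\tag{6}$$

### B. Zeros of a Borel transform

Fix an integer $m\ge1$. For $F(u)=\sum F_ku^k$ analytic in the unit disc, define the entire function

$$\widehat F(x)=\sum_{k\ge0}F_k\frac{(mx)^k}{k!}=\frac1{2\pi}\int_{-\pi}^{\pi}F(ue^{i\theta})\exp\Big(\frac{mx}{u}e^{-i\theta}\Big)d\theta,\tag{7}$$

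where $u$ is any point with $0<|u|<1$. Zeros are always counted with multiplicity.

**Zero bound.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $\omega$ be analytic in the unit disc, with $\omega(0)=0$ and $|\omega|\le1$. Let $A\ne0$ be a polynomial of degree at most $m$, and let $F=Ae^{m\omega}$. Then $\widehat F$ has at most $m$ zeros in $|x|\le c$.*

The case $e^{m\omega}=1/P$ amounts to the non-vanishing discussed in connection with [9]. We need a general $\omega$.

The proof combines two saddle-point estimates with a continuity argument. Let $\delta>0$ be a sufficiently small absolute constant, and set $c=\delta^3$. The constants in $O(\cdot)$ are independent of $\delta$, $m$, $\omega$, and $A$. Let $\mathcal M$ be the compact set of monic polynomials of degree $m$ whose roots lie in $|u|\le\delta^2$. We twice use the inequality

$$e^{-mh}\,|e^{m\gamma}-1|\le m\eta h\,e^{-3mh/4}\le4\eta\,e^{-mh/2},\tag{8}$$

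valid when $h\ge0$, $|\gamma|\le\eta h$, and $0\le\eta\le1/4$.

*Step 1: if $A\in\mathcal M$, then $\widehat F$ has exactly $m$ zeros in $|x|\le\delta$.*

Let $u_k$ be the roots of $A$. By Schwarz's lemma, $|\omega(u)|\le|u|$. On $\delta/4\le|u|\le4\delta$, we therefore have

$$F(u)=u^me^{m\alpha(u)},\qquad \alpha(u)=\omega(u)+\frac1m\sum_k\log(1-u_k/u)=O(\delta).$$

By Cauchy's estimates, $u\alpha'$ and $u^2\alpha''$ are $O(\delta)$ on $\delta/2\le|u|\le2\delta$.

Fix $|x|=\delta$. The map $u\mapsto x-u^2\alpha'(u)$ is a contraction of the disc $|u-x|\le\delta/2$. Its fixed point $u$ depends continuously on $x$ and satisfies $x/u=1+u\alpha'(u)=1+O(\delta)$. With this $u$, (7) becomes

$$\widehat F(x)=F(u)e^{mx/u}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}e^{m(i\theta+e^{-i\theta}-1)}e^{m\gamma(\theta)}d\theta,$$

where

$$\gamma(\theta)=\alpha(ue^{i\theta})-\alpha(u)+u\alpha'(u)(e^{-i\theta}-1).$$

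We have $\gamma(0)=\gamma'(0)=0$ and $\gamma''=O(\delta)$. Hence (8) applies with $h=1-\cos\theta$ and $\eta=O(\delta)$. Dropping the factor $e^{m\gamma}$ thus changes the normalized integral by $O(\delta/\sqrt m)$. Without that factor, it equals $m^me^{-m}/m!\ge1/(e\sqrt m)$. Consequently,

$$\widehat F(x)=\frac{(mx)^m}{m!}\,e^{m\beta(x)}\tag{9}$$

on $|x|=\delta$, with $\beta$ continuous and $\beta=O(\delta)$. The argument principle completes the step.

*Step 2: if, moreover, these zeros $x_1,\dots,x_m$ lie in $|x|\le\delta^3$, then $A$ has no root on $|u|=\delta^2$.*

On $|x|\le\delta$, write

$$\widehat F(x)=\frac{m^m}{m!}\,e^{m\varphi(x)}\prod_k(x-x_k),\tag{10}$$

with $\varphi$ analytic. By (9), we can choose its branch so that

$$\beta(x)=\varphi(x)+\frac1m\sum_k\log(1-x_k/x)$$

on $|x|=\delta$. The maximum principle gives $\varphi=O(\delta)$ throughout the disc. The last formula then extends $\beta$ analytically to $2\delta^3\le|x|\le\delta$. There, (9) still holds and $\beta=O(\delta+\delta^3/|x|)$. In particular, $x\beta'$ and $x^2\beta''$ are $O(\delta)$ on $\delta^2/4\le|x|\le4\delta^2$.

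Fix $|u|=\delta^2$. The map $x\mapsto u(1+x\beta'(x))$ is a contraction of the disc $|x-u|\le\delta^2/2$. Let $x$ be its fixed point, and put $\lambda=x/u=1+x\beta'(x)=1+O(\delta)$. Termwise integration, justified by $|x|<\operatorname{Re}\lambda$, gives

$$F(u)=m\lambda\int_0^\infty\widehat F(tx)e^{-m\lambda t}dt=m\lambda e^{-m\lambda}\widehat F(x)\int_0^\infty Y(t)\,dt,$$

where

$$Y(t)=\frac{\widehat F(tx)}{\widehat F(x)}\,e^{-m\lambda(t-1)}.$$

We compare $Y$ with $e^{-mh}$, where now $h(t)=t-1-\log t$. For $\sqrt\delta\le t\le1/\sqrt\delta$, (9) gives $Y=e^{-mh+m\gamma}$, with

$$\gamma(t)=\beta(tx)-\beta(x)-x\beta'(x)(t-1).$$

This is $O(\sqrt\delta)$ on $[\sqrt\delta,1/2]$, is $O(\delta(t-1)^2)$ on $[1/2,2]$, and is $O(\delta t)$ on $[2,1/\sqrt\delta]$. So (8) applies with $\eta=O(\sqrt\delta)$. Since $\int_0^\infty e^{-mh/2}dt=O(1/\sqrt m)$, the integral of $|Y-e^{-mh}|$ over this range is $O(\sqrt{\delta/m})$.

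For $t<\sqrt\delta$, (10) gives $|Y(t)|^{1/m}=O(\sqrt\delta)$. For $t>1/\sqrt\delta$, use (7) on the circle of radius $4\delta^2$ to get $|\widehat F(tx)|^{1/m}=O(\delta^2e^{t/2})$. Also $|\widehat F(x)|^{1/m}\ge\delta^2/2$ by (9), and $\operatorname{Re}\lambda\ge3/4$. Hence $|Y(t)|^{1/m}=O(e^{-t/4})$.

The function $e^{-h}=te^{1-t}$ obeys the same two bounds, and both are below $1/2$ on their ranges when $\delta$ is small. These ranges therefore contribute $O(2^{-m}\sqrt\delta)$ to the error. Altogether,

$$\int_0^\infty Y\,dt=\frac{e^mm!}{m^{m+1}}+O\big(\sqrt{\delta/m}\big).$$

The first term is at least $\sqrt{2\pi/m}$. Thus $F(u)\ne0$, as claimed.

*Step 3: continuity.*

Choose any $x_1,\dots,x_m$ in $|x|\le c$, repetitions allowed. For $0\le\tau\le1$, require that $\widehat F$ vanish at $\tau x_1,\dots,\tau x_m$, with multiplicity. Written with divided differences, these are $m$ linear equations for $A$ that depend continuously on $\tau$. Let $\mathcal S_\tau$ be the affine space of their monic solutions of degree $m$. Let $J$ be the set of $\tau$ for which $\mathcal S_\tau$ meets $\mathcal M$.

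The set $J$ is closed, since $\mathcal M$ is compact. It contains $0$, by taking $A=u^m$.

Let $\tau\in J$. By Steps 1 and 2, every member of $\mathcal S_\tau\cap\mathcal M$ has its roots in the open disc $|u|<\delta^2$. This intersection is therefore both open and closed in $\mathcal S_\tau$. Hence $\mathcal S_\tau$ is a compact affine space, that is, a single point. The square system for the lower coefficients of $A$ is then nonsingular. Its solution varies continuously and stays in $\mathcal M$ for nearby $\tau$.

So $J$ is also open, and $1\in J$. By nonsingularity, every solution of degree at most $m$ at $\tau=1$ is a multiple of a member of $\mathcal M$.

If a nonzero $A$ produced $m+1$ zeros in $|x|\le c$, we could use $m$ of them as the $x_k$. Then $A$ would be a multiple of a member of $\mathcal M$, contradicting Step 1. This proves the zero bound. ∎

### C. The sampled signature

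**Maximal invariance at arbitrary nodes.** *There is an absolute constant $C$ with the following property. Let $\boldsymbol z,\boldsymbol w\in\mathbb C^n$ describe different shapes, with landmarks in a common disc of radius $R$. Then, for every $\rho>0$,*

$$\#\Big\{\text{zeros of }\ \frac{a(\boldsymbol z,\xi)-a(\boldsymbol w,\xi)}{\xi}\ \text{ in }|\xi|\le\rho\Big\}\le\max(n-1,\,CR\rho).\tag{11}$$

*In particular, if $K\ge n$ and $CR\rho<K$, the samples at any $K$ distinct nodes with $0<|\xi|\le\rho$ form a maximal invariant for the shapes in that disc.*

For $n=1$, the zeros are the points $2\pi ik/(z_1-w_1)$ with $k\ne0$. At most $2R\rho/\pi$ of them are counted.

Let $n\ge2$. Translating both shapes multiplies $f$ by an exponential. Scaling them, with the inverse scaling of $\xi$, preserves $R\rho$. We may thus assume that the disc is centered at the origin and that $R=1/12$. Put

$$m=\max(n-1,\lceil\rho/c\rceil),\qquad N=m+1,\qquad F(u)=G(u)/u.$$

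By (4), $\widehat F(x)=f(mx)/(mx)$. Suppose that $\widehat F$ has at least $N$ zeros in $|x|\le c$. We first show that $G$ must then be small.

By (3), $|\widehat F(x)|\le2NR\,e^{mR|x|}$, which is at most $Ne^N/6$ on $|x|=12$. Divide by the $N$ linear factors and apply the maximum principle. On $|x|=1$, this gives

$$|\widehat F(x)|\le\frac N6\Big(\frac{2e}{11}\Big)^N\le\frac N6\,2^{-N}.$$

Since $k!\le m^k$ for $k\le m$, Cauchy's estimates give the same bound for $|G_1|,\dots,|G_N|$. Using (3) for the other coefficients, we obtain

$$|G(u)|\le\frac{N^2}{6}\,2^{-N}+2\sum_{l>N}12^{-l}<\frac15\qquad(|u|\le1).$$

It follows that $|\log((e^G-1)/G)|\le1/5$ in the unit disc. Also $|\log P|\le N/11$ there. By (5), $L$ has a logarithm that vanishes at the origin and has modulus at most $N/11+1/5\le m$. Therefore

$$F=\frac{Q-P}{u}\,e^{m\omega},\qquad\omega=-\frac1m\log L,$$

satisfies the hypotheses of the zero bound. This contradicts the existence of $N$ zeros.

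Thus $f(\xi)/\xi$ has at most $m$ zeros in $|\xi|\le cm$, and $cm\ge\rho$. If $m>n-1$, then $\rho/c>1$, so $m\le2\rho/c=24R\rho/c$. This proves (11) with $C=24/c$. ∎

### D. Illustrations

We now show that both terms in (11) are needed.

**Fewer than $n$ samples.** In a small neighborhood of a vector with distinct entries, different vectors describe different shapes. By invariance of domain, no continuous map into $\mathbb C^{n-1}$ is injective there.

**A wider range of nodes.** For $\boldsymbol z=(R,0,\dots,0)$ and $\boldsymbol w=(-R,0,\dots,0)$, we get $f=2\sinh(R\xi)$. The count in (11) is then $2\lfloor R\rho/\pi\rfloor$.

**Unbounded shapes.** *No set of fewer than $2n$ nodes on the unit circle gives a maximal invariant on all of $\mathbb C^n$.*

For $n=1$, this follows from the periodicity of the exponential. Otherwise, add nodes until there are $K=2n-1$. Number them in circular order, starting after a largest gap. Let $v_0=1/\xi_1$ and $v_K=1/\xi_K$. For $0<k<K$, let $v_k$ be the intersection of the lines $\operatorname{Re}(\xi_ks)=1$ and $\operatorname{Re}(\xi_{k+1}s)=1$, both tangent to the unit circle. These points are distinct. Moreover, $\operatorname{Re}(\xi_kv_l)\le1$, with equality exactly for $l=k-1,k$.

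For large $\lambda$, choose successively $y_k=\lambda v_k+O(1)$ so that $\xi_k(y_k-y_{k-1})\in2\pi i\mathbb Z$. With $d_0=0$, consider the equations

$$\sum_{l=0}^K(-1)^le^{\xi_k(y_l+d_l)}=0,\qquad k=1,\dots,K.$$

Divide the $k$th by $(-1)^ke^{\xi_ky_k}$. As $\lambda\to\infty$, the system converges locally uniformly to $e^{\xi_kd_k}-e^{\xi_kd_{k-1}}=0$. This system has the nondegenerate solution $d=0$, so a nearby solution exists for large $\lambda$. The points $y_l+d_l$ with $l$ even, and those with $l$ odd, form two different shapes with equal samples. ∎

## III. Uniform sampling: the largest shapes that $n$ samples determine

For the nodes in (2), the range can be located precisely. Let $R_n$ be the supremum of the radii $R$ for which $a_n$ is a maximal invariant on the vectors in $\mathbb C^n$ with entries of modulus at most $R$.

**Sharp radius.** *For all sufficiently large $n$,*

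$$n^{-6}\,n!\le R_n^{\,n}\le2\,n!,\qquad\text{and hence}\qquad R_n=\frac ne+O(\log n).\tag{12}$$

Adding landmarks at the origin to both shapes does not change $f$. So, for $K\ge n$, the map $a_K$ is a maximal invariant on every disc of radius less than $R_K$.

### A. A polygon whose samples all vanish

Let $n\ge2$ and $E(y)=\sum_{q\ge0}y^q/(qn)!$. At $y=-2\,n!$, the terms alternate in sign and decrease in modulus from $q=1$ on. Thus

$$E(-2\,n!)\le-1+4\Big/\binom{2n}{n}<0.$$

Since $E(0)=1$, there is a zero $y_0\in(-2\,n!,0)$.

Take as landmarks the $n$th roots of $y_0$. Then $a(\boldsymbol z,\xi)=E(y_0\xi^n)$, so $a_n(\boldsymbol z)=0$. The samples of every translate of this polygon also vanish. Arbitrarily small translations give the upper bound in (12).

### B. Maximal invariance below the critical radius

After rescaling, the landmarks lie in the closed unit disc and the nodes are $\rho W_n^k$, where

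$$\varepsilon:=\rho^n/n!\le n^{-6}.$$

Assume that $\boldsymbol z$ and $\boldsymbol w$ have equal samples. We prove that $P=Q$ when $n$ is large. All implied constants are absolute.

*Step 1: joining the two shapes.*

By (3), $|G_l|\le2$ for $l>n$. Also $(k+qn)!\ge n^k(n!)^q$ for $q\ge1$. Hence (6) gives

$$|G_{k+1}|\le\frac{2\varepsilon}{1-\varepsilon}\,\frac{k!}{n^k},\qquad0\le k<n.\tag{13}$$

Put $r=1+(\log n)/n$, $D=\{|s|\le r\}$, and $g(s)=G(1/s)$. For $|s|\ge r$,

$$|g(s)|\le O(n\varepsilon)+\frac{2r^{-n}}{r-1}=O(1/\log n).$$

Let $P_0(s)=\prod_j(s-z_j)$ and $P_1(s)=\prod_j(s-w_j)$. For $0\le t\le1$, let $P_t=(1-t)P_0+tP_1$. On $|s|\ge r$, we have $P_t=P_0\,(1+t(e^g-1))\ne0$. So all $n$ roots of $P_t$ lie in the interior of $D$. Their mean is $b-tG_1/n=b+O(1/n)$, where $b$ is the mean of the $z_j$.

*Step 2: a norm in which interpolation is accurate.*

Define

$$v(s)=\exp\Big(n\min\big(|s|,\tfrac12|s-b|^2\big)\Big),\qquad\|H\|_v=\max_D|H|/v.$$

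Note that $v\ge1$ and that $\log v$ is $3n$-Lipschitz on $D$. We have $|P_0(s)|\le(1+|s|)^n$. The inequality of arithmetic and geometric means also gives

$$|P_0(s)|^{2/n}\le\frac1n\sum_j|s-z_j|^2\le1+|s-b|^2.$$

The same bounds hold for $P_1$, with $b$ changed by $O(1/n)$. Hence $\|P_t\|_v=O(1)$.

Let $V$ be the span of the $n$ functions $\exp(\rho W_n^ks)$, and let $\mathcal P$ be the space of polynomials of degree less than $n$. For entire $H$, let $I_tH\in\mathcal P$ interpolate $H$ at the roots of $P_t$, with multiplicity. Every $H\in V$ satisfies $H^{(n)}=\rho^nH$. The Hermite–Genocchi formula [10] therefore gives

$$H(s)-I_tH(s)=\frac{P_t(s)}{n!}\,\mathbb E\,H^{(n)}(\zeta)=\varepsilon P_t(s)\,\mathbb E\,H(\zeta).\tag{14}$$

Here $\zeta$ is a convex combination of $s$ and the $n$ roots, with weights uniformly distributed on the simplex. For $s\in D$, we have $\zeta\in D$ and $\mathbb E\zeta=b+O(1/n)$.

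To bound $\mathbb E\,v(\zeta)$, we use a result of Marchal and Arbel [11]: a $\mathrm{Beta}(p,q)$ variable $B$ satisfies

$$\mathbb E\,e^{y(B-\mathbb EB)}\le\exp\frac{y^2}{8(p+q+1)}\qquad(y\in\mathbb R).$$

For $\lambda\in\mathbb R^2$, the quantity $\mathbb E\exp\langle\lambda,\zeta-\mathbb E\zeta\rangle$ is a convex function of the inner products of $\lambda$ with the $n+1$ points. These lie in $[-r|\lambda|,r|\lambda|]$, so the maximum occurs when each is an endpoint. The exponent is then $2r|\lambda|(B-\mathbb EB)$, where $B$ is constant or is a Beta variable with $p+q=n+1$. Thus

$$\mathbb E\exp\langle\lambda,\zeta-\mathbb E\zeta\rangle\le\exp\frac{r^2|\lambda|^2}{2(n+2)}.$$

Averaging over a centered Gaussian $\lambda$ with covariance $(n/r^2)I$ yields

$$\mathbb E\exp\frac{n|\zeta-\mathbb E\zeta|^2}{2r^2}\le\frac{n+2}{2}.$$

Since $|\zeta-\mathbb E\zeta|\le2r$, it follows that $\mathbb E\,v(\zeta)=O(ne^{2n(r^2-1)})=O(n^5)$. Now (14) gives

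$$\|H-I_tH\|_v\le O(1/n)\,\|H\|_v\qquad(H\in V,\ 0\le t\le1).$$

In particular, $I_0:V\to\mathcal P$ is injective, hence bijective, and

$$\|I_tH-I_0H\|_v\le O(1/n)\,\|I_0H\|_v.\tag{15}$$

*Step 3: multiplication by $g$ is small in this norm.*

For $p\in\mathcal P$, let $Tp\in\mathcal P$ be the polynomial part of $gp$ at infinity. Writing $[y^k]$ for the coefficient of $y^k$, we have

$$Tp(s)=\sum_{k=0}^{n-1}G_{k+1}\,[y^k]\,\frac{p(s)-p(y)}{s-y}.$$

For $s\in D$ and $|y|\le1$, the quotient has modulus at most $O(n)\,v(s)v(y)\|p\|_v$. This is immediate when $|s-y|\ge1/n$. Otherwise, apply the maximum principle in $s$ on the disc $|s-y|\le1/n$. That disc lies in $D$, and $v\le e^3v(y)$ on it.

For $k\ge1$, use Cauchy's estimate on $|y|=k/n$, where $v(y)\le e^k$. The $k$th coefficient has modulus at most $O(n)(en/k)^kv(s)\|p\|_v$. For $k=0$, evaluate at $y=0$. With (13) and $k!\,(e/k)^k\le e\sqrt k$, we obtain the operator bound

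$$\|T\|=O(n^{5/2}\varepsilon).\tag{16}$$

*Step 4: the first $n$ coefficients of $G$ vanish.*

For entire $H$, put

$$\ell(H)=\frac1{2\pi i}\oint_{|s|=r}g(s)H(s)\,ds.$$

By (4), $\ell(e^{\xi s})=f(\xi)/\xi$. So $\ell$ vanishes on $V$. On the contour,

$$g=\int_0^1\frac{P_1-P_0}{P_t}\,dt,\qquad\frac{P_1-P_0}{P_t}=g\,\chi_t(g),\qquad\chi_t(y)=\frac{e^y-1}{y\,(1+t(e^y-1))}.$$

The functions $\chi_t$ are analytic and uniformly bounded on $|y|\le1/2$. By (16), their power series define operators $\chi_t(T)$ of norm $O(1)$.

Since $(H-I_tH)/P_t$ is entire, we may replace $H$ by $I_tH$ when integrating against $(P_1-P_0)/P_t$. Next, for $p\in\mathcal P$ and $q\ge0$, the function $g^qp-T^qp$ vanishes at infinity. Its product with $g$ therefore has zero contour integral. These two facts give

$$\ell(H)=\int_0^1\ell\big(\chi_t(T)I_tH\big)\,dt.$$

Given $p\in\mathcal P$, choose $H\in V$ with $I_0H=p$. Apply the last identity to $p$ and to $H$, and subtract:

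$$\ell(p)=\int_0^1\ell\big(\chi_t(T)(p-I_tH)\big)\,dt.$$

By (15), the norm of $\ell$ on $\mathcal P$ is at most $O(1/n)$ times itself. For large $n$, it is zero, so $G_1=\dots=G_n=0$. By (5), the polynomial $Q-P$ then vanishes to order at least $n+1$ at the origin. Hence $P=Q$, which proves the lower bound in (12). The asymptotic form follows from Stirling's formula. ∎

## IV. Factoring out geometric transformations

Let $n\ge2$, and exclude vectors whose entries are all equal. As in [1], let $\overline{\boldsymbol z}$ be the vector whose entries all equal the mean of $\boldsymbol z$, and define

$$\phi(\boldsymbol z,\xi)=a\Big(\sqrt n\,\frac{\boldsymbol z-\overline{\boldsymbol z}}{\|\boldsymbol z-\overline{\boldsymbol z}\|},\,\xi\Big),\qquad\phi_K(\boldsymbol z)=\big(\phi(\boldsymbol z,W_K^k)\big)_{k=0}^{K-1}.$$

Two vectors differ by permutation, translation, and positive scale exactly when their normalizations differ by a permutation. We therefore assume that $\boldsymbol z$ and $\boldsymbol w$ are normalized:

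$$\sum_jz_j=0,\qquad\sum_j|z_j|^2=n,\tag{17}$$

and likewise for $\boldsymbol w$. Then $G_1=0$. The Cauchy–Schwarz inequality gives $|z_j|^2\le(n-1)(n-|z_j|^2)$, so $|z_j|\le\sqrt{n-1}$.

Since $f(\xi)/\xi$ now vanishes at the origin, (11) shows that *any* $n-1$ distinct nodes on the unit circle suffice when $n-1\ge C^2$. For uniform nodes, a direct argument covers every $n$.

### A. Translation and scale

**Maximal invariance of the stored ANSIG.** *For every $n\ge2$, the map $\phi_K$ is a maximal invariant with respect to permutation, translation, and scale if and only if $K\ge n-1$.*

The vectors (17) form a sphere of real dimension $2n-3$. If $K\le n-2$, invariance of domain excludes injectivity near a vector with distinct entries. This proves necessity.

For sufficiency, first let $n=2$. The shapes are $(z,-z)$ and $(w,-w)$, with $|z|=|w|=1$. The odd coefficients of $G$ vanish, and $|G_{2q}|=|z^{2q}-w^{2q}|/q\le|G_2|$. By (4), $|f|\ge(2-\sinh1)|G_2|$ on the whole unit circle. One sample thus suffices.

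Now let $n\ge3$, and put $\sigma=2/(3\sqrt{n-1})$. By (17), the series $h=(1-t)\log P+t\log Q$ has no constant or linear term. For $l\ge2$, its coefficients satisfy $|h_l|\le n(n-1)^{(l-2)/2}/l$. Hence

$$\sum_{l\ge2}|h_l|\sigma^l\le\frac n{n-1}\Big(\log3-\frac23\Big)<\log2.$$

Exponentiating and integrating in $t$, we obtain

$$L=1+\sum_{l\ge2}L_lu^l,\qquad\sum_{l\ge2}|L_l|\sigma^l\le1.$$

By (5), $GL$ is a polynomial of degree at most $n$. So $G_l=-\sum_{k=2}^{l-2}L_{l-k}G_k$ for $l>n$. With $M_q=\max_{2\le k\le q}|G_k|\sigma^k$, induction gives

$$|G_{n+1}|\sigma^{n+1}\le M_{n-1},\qquad|G_l|\sigma^l\le M_n\quad\text{for all }l.\tag{18}$$

Suppose that two different shapes have the same $K\ge n-1$ samples. Then $M_n>0$, and we choose $k\in\{2,\dots,n\}$ attaining it. Since $k-K\le1$, there is no nonzero term of index less than $k$ in (6). Using (18), $k\ge2$, and $1/\sigma\le\frac32\sqrt K$, we find

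$$1\le\sum_{q\ge1}\frac{(k-1)!\,\sigma^{-qK}}{(k-1+qK)!}\le\sum_{q\ge1}\frac{(9K/4)^{qK/2}}{(qK+1)!}.\tag{19}$$

Let $b_K$ be the first term of the last series. We have $b_2=3/4$ and $b_3<3/4$. For $K\ge3$,

$$\frac{b_{K+1}}{b_K}\le\frac{3\sqrt{e(K+1)}}{2(K+2)}<1.$$

Thus $b_K\le3/4$ for all $K\ge2$. The ratio of consecutive terms of the series is at most

$$\frac{(9K/4)^{K/2}}{(K+2)(K+3)\cdots(2K+1)}\le\Big(\frac{9K/4}{(K+2)(2K+1)}\Big)^{K/2}\le\frac9{40}.$$

Here we paired factors from opposite ends of the product and used $(K+2)(2K+1)\ge10K$. The series is therefore at most $\frac34\cdot\frac{40}{31}=\frac{30}{31}$, contradicting (19). ∎

For example, the $512$ samples used in [1] form a maximal invariant precisely when $n\le513$.

### B. Comparing stored signatures

Let $d(\boldsymbol z,\boldsymbol w)$ be the root mean square of $|\phi(\boldsymbol z,\cdot)-\phi(\boldsymbol w,\cdot)|$ over the unit circle. Let $d_K(\boldsymbol z,\boldsymbol w)$ be its root mean square over the $K$ uniform nodes.

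**Preservation of distances.** *There is an absolute constant $C'$ such that, for all $n\ge2$, all $K\ge n-1$, and all pairs of shapes,*

$$|d_K(\boldsymbol z,\boldsymbol w)-d(\boldsymbol z,\boldsymbol w)|\le\frac{C'}n\,d(\boldsymbol z,\boldsymbol w).\tag{20}$$

Write $f=\sum_{l\ge2}f_l\xi^l$, and let $\|f\|$ be its root mean square on the circle. The exponents $2,\dots,n$ are distinct modulo $K$. So the continuous and discrete root mean squares of $\sum_{l\le n}f_l\xi^l$ coincide. By the triangle inequality, it suffices to prove

$$\sum_{l>n}|f_l|=O(\|f\|/n).$$

For $n=2$, this follows from $|G_{2q}|\le|G_2|$. For $n\ge3$, put $s_k=(k-1)!\,\sigma^k$, so that $|G_k|\sigma^k=|f_k|s_k\le\|f\|s_k$. The sequence $s_k$ is log-convex, which gives $M_q\le\|f\|\max(s_2,s_q)$. For $q=n-1$ and $q=n$, Stirling's formula gives $s_2=O(s_q)$. Now (18) yields

$$|f_{n+1}|\le\frac{O(\|f\|)}{n(n-1)\sigma^2}=O(\|f\|/n),\qquad|f_{n+q}|\le O(\|f\|)\,(n\sigma)^{-q}\quad(q\ge2).$$

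Since $n\sigma\ge\max(\sqrt2,\frac23\sqrt n)$, summing these bounds proves (20). ∎

### C. Rotation

Rotation commutes with the normalization. Hence, for $K\ge n-1$, two shapes agree up to permutation, translation, scale, and rotation if and only if

$$\phi_K(\boldsymbol z)=\phi_K(e^{i\theta}\boldsymbol w)\quad\text{for some real }\theta.$$

This is the orbit test of [1], with the whole circle replaced by as few as $n-1$ nodes. Moreover, (20) holds for each $\theta$, so it remains true when both distances are minimized over rotations.

## V. Conclusion

The maximal invariance of the ANSIG survives sampling at the lowest rate that dimension allows. For shapes in a disc, any $n$ nodes suffice in a range $R\rho$ proportional to $n$. For uniform nodes, the critical value is $n/e+O(\log n)$. For normalized shapes, $n-1$ uniform samples are necessary and sufficient.

These results concern exact identification and distances between signatures. They do not make recovery of the landmarks well conditioned, since the obstruction in [4] still applies. We have not determined the best constant in (11), nor whether arbitrary sets of $n-1$ nodes on the unit circle suffice for normalized shapes when $n$ is small. We also leave open whether $O(n)$ uniform samples give a maximal invariant on all of $\mathbb C^n$, where Section II-D shows that at least $2n$ are needed.

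## References

[1] J. J. Rodrigues, J. M. F. Xavier, and P. M. Q. Aguiar, "ANSIG — An analytic signature for arbitrary 2D shapes (or bags of unlabeled points)," arXiv:1010.4021, 2010.

[2] J. B. F. P. Crespo and P. M. Q. Aguiar, "Revisiting complex moments for 2D shape representation and image normalization," arXiv:1010.4203, 2010.

[3] N. Dym and S. J. Gortler, "Low-dimensional invariant embeddings for universal geometric learning," *Found. Comput. Math.*, vol. 25, 2025.

[4] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," in *Proc. NeurIPS*, 2023, arXiv:2306.06529.

[5] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan, "Quantitative bounds for sorting-based permutation-invariant embeddings," arXiv:2510.22186, 2025.

[6] Y. Sverdlov, E. Rosen, and N. Dym, "Toward bilipshiz geometric models," arXiv:2511.11735, 2025.

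[7] R. Tijdeman, "On the number of zeros of general exponential polynomials," *Indag. Math.*, vol. 33, pp. 1–7, 1971.

[8] M. Voorhoeve, "On the oscillation of exponential polynomials," *Math. Z.*, vol. 151, pp. 277–294, 1976.

[9] J. Novak, "On the complex asymptotics of the HCIZ and BGW integrals," arXiv:2006.04304, 2020.

[10] C. de Boor, "Divided differences," *Surv. Approx. Theory*, vol. 1, pp. 46–69, 2005.

[11] O. Marchal and J. Arbel, "On the sub-Gaussianity of the Beta and Dirichlet distributions," *Electron. Commun. Probab.*, vol. 22, 2017, arXiv:1705.00048.
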